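\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
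\newcommand{\header}[1]{\smallskip\noindent$\bullet$ \textbf{#1}.}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}.}

\title{A Short Proof of Classification-Calibration\\ for Multiclass Margin Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classification-calibration is the property that lets a surrogate loss stand in
for the 01-loss. \citet{WS24} established it for all totally regular
permutation equivariant relative margin (PERM) losses, through a long analysis
of the geometry of the range of the loss. In this work, we prove their theorem
from the definitions in under a page. The proof uses Jensen's inequality, the
extreme value theorem, and one derivative in one variable. It needs neither
strict convexity nor second derivatives. With a few more lines, the assumption
that the gradient is negative everywhere can be replaced by monotonicity and a
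sign condition at zero. We then apply this to Fenchel-Young losses with a
strictly convex negentropy.
\end{abstract}

\section{Introduction}

A classifier for $k\ge2$ classes is usually obtained by learning one score per
class and predicting the class with the highest score. The scores are fitted
with a surrogate loss, since the number of mistakes is hard to minimize
directly. The surrogate is \emph{classification-calibrated} when nearly optimal
scores are forced to predict a most probable class.

For two classes, the loss is typically a function $\psi$ of a single margin.
When $\psi$ is convex, calibration holds exactly when $\psi'(0)$ exists and is
negative \citep{BJM06}. The reason for sufficiency is simple. By convexity, a
margin of the wrong sign does no better than a margin of zero. By the
derivative condition, a margin of zero can be improved.

For more classes, \citet{WS24} introduced the PERM losses, in which $\psi$
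becomes a symmetric function of $k-1$ margins. Their main theorem states that
every \emph{totally regular} PERM loss is classification-calibrated. We show
that it has nearly the same explanation as the binary result. Suppose that
class $i$ is less probable than class $j$. Then:

\emph{1.}~favoring $i$ over $j$ does no better than giving them equal scores,

\emph{2.}~among the scores that tie $i$ and $j$ there is a best one, once all
other classes of probability zero are discarded, and

\emph{3.}~that best tie is improved by breaking it in favor of $j$.

\subsection{Our contributions}

\header{Theorem~\ref{thm:main}: a short proof that totally regular losses are
calibrated}
We prove \citet[Theorem 4.7]{WS24} with its original hypotheses and conclusion.
In particular, we treat the whole convex hull of the range of the loss, and all
class distributions, including those with zero entries. We use no lemma of that
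paper and no earlier result on calibration.

\header{Theorem~\ref{thm:zero}: a sign condition at zero}
The same three steps show that, for convex monotone losses that are
differentiable at ties, calibration is decided by the sign of one derivative at
zero. For these losses, this answers the question of \citet[\S1.1]{WS24} on
whether negativity of the gradient must be assumed everywhere. Their theorem on
Fenchel-Young losses follows, without the assumption of Legendre type
(Corollary~\ref{cor:FY}). These additions are proved in the appendix, and the
proof of Theorem~\ref{thm:main} does not depend on them.

\subsection{Background}

Let $(X,Y)$ be a random instance with its label, and let $\calL_y(\bfv)$ be the
loss of the score vector $\bfv\in\R^k$ when the label is $y$. Given $X=x$, the
label has some distribution $\bfp$, and the \emph{conditional risk} of $\bfv$
is $\ip{\bfp}{\calL(\bfv)}$. Calibration is a property of these
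finite-dimensional functions. It matters because it yields \emph{consistency
transfer}: if the surrogate risks of a sequence of score functions approach
their infimum over all measurable functions, then the error probabilities of
the induced classifiers approach the Bayes error \citep{Z04,TB07}.

\subsection{Related work}

\header{The original proof}
The only earlier proof of Theorem~\ref{thm:main} that we know is that of
\citet[Appendices G and H]{WS24}. It verifies the criterion of
\citet[Theorem 7]{TB07}, which asks that a convex set and its coordinate
projections be ``admissible''. To do so, it uses M-matrices to show that a link
function is bijective, builds a global diffeomorphism of $\R^k$ to identify the
boundary of the convex hull of the range, and computes the projections of that
hull. Our proof omits all of these steps, as well as the criterion itself. We
keep their notion of truncation, which is part of the hypothesis.

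\header{Exchanging two classes}
The individual devices that we use are known. Steps 1 and 3 follow the binary
argument of \citet{BJM06}. Exchanging two scores and testing the derivative at
a tie is how \citet[Theorem 5]{Z04} orders the entries of an exact minimizer of
a pairwise comparison loss. \citet[Theorem 6.1]{YK20} reason similarly about
exact minimizers of convex, differentiable, equivariant losses. Comparison with
tied scores appears in the conditions of \citet{PS16}, and predicting a
smallest entry of the loss vector is due to \citet{TB07}.

\header{When no minimizer exists}
Arguments about exact minimizers do not suffice here, because a regular loss
has none when $\bfp$ has a zero entry. \citet{WS23} stress this difficulty.
They overcome it for Gamma-Phi losses, which may be nonconvex, by repeatedly
modifying a minimizing sequence until it yields a minimizer for fewer classes.
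Theirs is the closest argument to ours, but it relies on the special form of
those losses. The general conditions of \citet{KTKF25} assume that each
$\calL_y$ attains its minimum, which excludes regular losses.

What we add is to impose the tie \emph{before} minimizing, on a set of classes
read off from $\bfp$. The tied problem has a minimizer even when the
unconstrained problem has none, so minimizing sequences need not be studied.

\subsection{Notations}

We write $[k]=\{1,\dots,k\}$ and $\Delta^k$ for the probability simplex in
$\R^k$. The all-ones vector is $\mathbf 1$ and the standard basis vectors are
$\bfe_y$. The relations $\succeq$ and $\prec$ are entrywise. A function of
several variables is \emph{non-increasing} if it is so in each variable. For
$A\subseteq[k]$, the restriction of $\bfv\in\R^k$ to $A$ is $\bfv_A\in\R^A$.

\section{PERM losses and their truncations}

In this section, we recall two definitions of \citet{WS24} and write them out
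in coordinates.

\begin{definition}[PERM loss]
A map $\calL:\R^k\to\R^k$ is a \emph{PERM loss} if
$\calL(\mathbf S\bfv)=\mathbf S\calL(\bfv)$ for all $\bfv$ and all permutation
matrices $\mathbf S$, and each $\calL_y(\bfv)$ is a function of
$(v_k-v_1,\dots,v_k-v_{k-1})$. For $y=k$, this function is called the
\emph{template} and is denoted $\psi:\R^{k-1}\to\R$.
\end{definition}

The permutations fixing $k$ show that $\psi$ is symmetric. The transposition of
$y$ and $k$ then shows that
\begin{equation}\label{eq:form}
  \calL_y(\bfv)=\psi\big((v_y-v_l)_{l\ne y}\big).
\end{equation}
We call the numbers $v_y-v_l$ the \emph{margins} of class $y$.

\begin{definition}[Truncations]
Let $\psi$ be nonnegative and non-increasing. Set $\psi^{(k)}=\psi$ and, for
$n=k-1,\dots,2$, define $\psi^{(n)}:\R^{n-1}\to\R$ by
$\psi^{(n)}(\bfw)=\lim_{\lambda\to\infty}\psi^{(n+1)}(\lambda,\bfw)$.
\end{definition}

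Each truncation is again symmetric, nonnegative and non-increasing. By
monotonicity each limit is an infimum, so
\begin{equation}\label{eq:trunc}
  \psi^{(n)}(\bfw)=\inf_{\bfx\in\R^{k-n}}\psi(\bfx,\bfw)
  =\lim_{\lambda\to\infty}\psi(\lambda\mathbf 1,\bfw).
\end{equation}

\begin{example}
The cross entropy has template $\psi(\bfz)=\log(1+\sum_l e^{-z_l})$. Its
truncation $\psi^{(n)}$ is the template of the cross entropy with $n$ classes.
\end{example}

\section{Classification-calibration}

We use the same definition as \citet{WS24}. The infimum of the empty set is
$+\infty$.

\begin{definition}[\citealp{TB07}]\label{def:CC}
Let $\calL:\R^k\to\R^k_{\ge0}$, let $S$ be the convex hull of its range, and
let $C^*_\bfp=\inf_{\bz\in S}\ip{\bfp}{\bz}$. The loss $\calL$ is
\emph{classification-calibrated} if some $\theta:\R^k\to[k]$ satisfies
\begin{equation}\label{eq:CC}
  \inf\{\ip{\bfp}{\bz}:\bz\in S,\ p_{\theta(\bz)}<\max\bfp\}>C^*_\bfp
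  \qquad\text{for all }\bfp\in\Delta^k.
\end{equation}
\end{definition}

\section{Totally regular PERM losses}

We begin with the hypothesis of the theorem.

\begin{definition}[\citealp{WS24}]
A function $f:\R^m\to\R$ is \emph{semi-coercive} if for each $c\in\R$ there is
$b\in\R$ such that $f(\bfz)\le c$ implies $\min_l z_l\ge b$. A PERM loss is
\emph{regular} if its template is nonnegative, twice differentiable, strictly
convex and semi-coercive, with $\nabla\psi\prec\mathbf 0$ everywhere. It is
\emph{totally regular} if each of $\psi^{(k)},\dots,\psi^{(2)}$ has these
properties.
\end{definition}

\begin{theorem}[{\citealp[Theorem 4.7]{WS24}}]\label{thm:main}
Every totally regular PERM loss is classification-calibrated.
\end{theorem}

\begin{proof}
Let $\theta(\bz)$ be the index of a smallest entry of $\bz$, and fix
$\bfp\in\Delta^k$. If $p_{\theta(\bz)}<\max\bfp$, then some pair $i,j$ has
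$p_i<p_j$ and $\zeta_i\le\zeta_j$. As there are finitely many pairs, it
suffices to fix $i,j$ with $p_i<p_j$ and prove
\begin{equation}\label{eq:goal}
  \inf\{\ip{\bfp}{\bz}:\bz\in S,\ \zeta_i\le\zeta_j\}>C^*_\bfp.
\end{equation}
Let $A=\{i\}\cup\{y:p_y>0\}$, which contains $j$, and let $n=|A|$. For
$\bfu\in\R^A$ and $y\in A$, put
\[
  \calL^A_y(\bfu)=\psi^{(n)}\big((u_y-u_l)_{l\in A\setminus\{y\}}\big),
  \qquad
  F(\bfu)=\sum_{y\in A}p_y\calL^A_y(\bfu).
\]
Since $\bfp$ vanishes outside $A$, Equations~\eqref{eq:form} and
\eqref{eq:trunc} give
\begin{equation}\label{eq:sandwich}
  \ip{\bfp}{\calL(\bfv)}\ \ge\ F(\bfv_A)\ \ge\ C^*_\bfp
  \qquad\text{for all }\bfv\in\R^k.
\end{equation}
The first inequality comes from the infimum in \eqref{eq:trunc}. The second
comes from the limit, on setting all scores outside $A$ to $-\lambda$. Finally,
let $H=\{\bfu\in\R^A:u_i=u_j=0\}$.

\step{Step 1: the wrong order does no better than a tie}
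Let $\bz=\sum_a\alpha_a\calL(\bfv^a)$ be a convex combination with
$\zeta_i\le\zeta_j$. Let $\bfT$ exchange coordinates $i$ and $j$, and set
$\bfv=\frac12\sum_a\alpha_a(\bfv^a+\bfT\bfv^a)$. Then $v_i=v_j$. Adding a
constant to all scores does not change $\calL$, so we may assume
$\bfv_A\in H$. We have
$\ip{\bfp}{\bz-\bfT\bz}=(p_j-p_i)(\zeta_j-\zeta_i)\ge0$. Each $\calL_y$ is
convex, so equivariance and Jensen's inequality give
$\frac12(\bz+\bfT\bz)\succeq\calL(\bfv)$. Hence
\[
  \ip{\bfp}{\bz}\ \ge\ \tfrac12\ip{\bfp}{\bz+\bfT\bz}
  \ \ge\ \ip{\bfp}{\calL(\bfv)}\ \ge\ F(\bfv_A)\ \ge\ \inf_H F.
\]

\step{Step 2: there is a best tie}
On the nonempty closed set $K=\{\bfu\in H:F(\bfu)\le F(\mathbf 0)\}$,
nonnegativity gives $\calL^A_y\le F(\mathbf 0)/p_y$ whenever $p_y>0$. By
semi-coercivity, the margins of each such class are bounded below on $K$. For
$y\in A\setminus\{i,j\}$, both $p_y$ and $p_j$ are positive, so both
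$u_y-u_j=u_y$ and $u_j-u_y=-u_y$ are bounded below. Thus $K$ is compact, and
the continuous function $F$ attains its infimum over $H$ at some $\bfu^*$.

\step{Step 3: the best tie can be improved}
Let $\bfu(t)=\bfu^*+t(\bfe_j-\bfe_i)$ and $g_y(t)=\calL^A_y(\bfu(t))$.
Exchanging coordinates $i$ and $j$ turns $\bfu(t)$ into $\bfu(-t)$. Therefore
$g_i(t)=g_j(-t)$, and every other $g_y$ is even. It follows that
\[
  \frac{d}{dt}F(\bfu(t))\Big|_{t=0}=(p_j-p_i)\,g_j'(0).
\]
The margins of class $j$ are $2t$ and the numbers $t-u^*_l$ for
$l\in A\setminus\{i,j\}$. All have positive slope, so
$\nabla\psi^{(n)}\prec\mathbf 0$ gives $g_j'(0)<0$. For small $t>0$ we obtain
$\inf_HF=F(\bfu^*)>F(\bfu(t))\ge C^*_\bfp$, by \eqref{eq:sandwich}. Together
with Step 1, this proves \eqref{eq:goal}.
\end{proof}

\begin{remark}[The argmax predictor]
If $v_i\ge v_j$, then $\calL_i(\bfv)\le\calL_j(\bfv)$ by \eqref{eq:form} and
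monotonicity. So \eqref{eq:goal} also shows that
$\inf\{\ip{\bfp}{\calL(\bfv)}:v_i\ge v_j\}>C^*_\bfp$ whenever $p_i<p_j$. In
words, nearly optimal scores correctly order every two classes of unequal
probability. This includes the form of calibration used by \citet{Z04}.
\end{remark}

\subsection{Which assumptions are needed}

The proof used neither strict convexity nor second derivatives, and it
differentiated only at a tie. The assumptions of semi-coercivity and of a
negative gradient can also be reduced.

\begin{theorem}\label{thm:zero}
Let $\calL$ be a PERM loss whose template $\psi$ is nonnegative, convex and
non-increasing. Suppose that each $\psi^{(n)}$, $2\le n\le k$, is
differentiable at every point having a zero entry or two equal entries. Then
$\calL$ is classification-calibrated if and only if $(\psi^{(2)})'(0)<0$.
\end{theorem}

For $k=2$, both the differentiability and the sign are required only at zero,
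as in \citet{BJM06}. For more classes, some assumption on the truncations is
unavoidable:

\begin{proposition}\label{prop:counter}
For $k=3$, there is a regular PERM loss that is not classification-calibrated.
\end{proposition}

Both results are proved in Appendix~\ref{app:zero}.

\section{Fenchel-Young losses: strict convexity suffices}

In this section, we apply Theorem~\ref{thm:zero} to the losses of
\citet{BMN20}.

\begin{definition}[Fenchel-Young loss]
Let $\Omega:\Delta^k\to\R$ be continuous, convex and symmetric, with
$\Omega(\bfe_y)=0$ for all $y$. For $\mu\ge0$, define
\[
  \calL^{\Omega,\mu}_y(\bfv)=\max_{\bfq\in\Delta^k}
  \big\{-\Omega(\bfq)+\ip{\bfv+\mu(\mathbf 1-\bfe_y)}{\bfq-\bfe_y}\big\}.
\]
\end{definition}

\begin{corollary}\label{cor:FY}
If $\Omega$ is strictly convex, then $\calL^{\Omega,\mu}$ is
classification-calibrated for every $\mu\ge0$.
\end{corollary}

The proof is in Appendix~\ref{app:FY}.

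\begin{remark}[Prior work]
\citet[Theorem 5.10]{WS24} assume that $\Omega$ is twice differentiable and of
Legendre type on each face of $\Delta^k$ of positive dimension. Such an
$\Omega$ is strictly convex. Indeed, every open segment lies in the relative
interior of one face, so $\Omega$ cannot be affine on it. Thus
Corollary~\ref{cor:FY} contains their result. For $\mu=0$, it is close to known
results on losses built from generalized entropies \citep{DKR18} and on
strictly proper losses \citep{BT24}, and we claim no novelty in that case.
\end{remark}

\section{Discussion and Future Directions}

We derived the calibration of totally regular PERM losses by comparing two
classes at a time. The proof does not describe the link function or the convex
hull of the range. For those results, which are of independent interest, see
\citet{WS24}.

\header{Nondifferentiable losses}
Theorem~\ref{thm:zero} assumes monotonicity and differentiability at ties, so
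it does not characterize all calibrated convex PERM losses. Differentiability
at the origin alone is not enough. The Weston-Watkins template
$\sum_l\max\{0,1-z_l\}$ and its truncations all have negative gradient there,
yet the loss is not calibrated for $k\ge3$ \citep{L07,TB07}. It would be useful
to have a simple test for which kinks are harmless.

\header{Rates}
The gap in \eqref{eq:goal} is at least $F(\bfu^*)-\inf_tF(\bfu(t))$. Estimating
this one-dimensional quantity under curvature assumptions may lead to explicit
regret bounds.

\appendix

\section{Proofs of Theorem~\ref{thm:zero} and Proposition~\ref{prop:counter}}
\label{app:zero}

Throughout this section, $\phi=\psi^{(2)}$. We first record an obstruction to
calibration.

\begin{lemma}\label{lem:obstruction}
Let $\calL$ be a PERM loss with a nonnegative, non-increasing template. If
$2\phi(t)+\phi(-t)\ge3\phi(0)$ for all $t\in\R$, then $\calL$ is not
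classification-calibrated.
\end{lemma}

\begin{proof}
Let $\bfp=(\frac23,\frac13,0,\dots,0)$ and $\bfp'=(\frac13,\frac23,0,\dots,0)$.
By \eqref{eq:trunc}, we have $\calL_1(\bfv)\ge\phi(v_1-v_2)$ and
$\calL_2(\bfv)\ge\phi(v_2-v_1)$. Hence $C^*_\bfp$ and $C^*_{\bfp'}$ are both at
least $\phi(0)$. The first two entries of $\bz^m=\calL(0,0,-m,\dots,-m)$ tend
to $\phi(0)$ as $m\to\infty$, so $(\bz^m)$ is a minimizing sequence for both
$\bfp$ and $\bfp'$. Whatever $\theta$ is, either $\theta(\bz^m)\ne1$ infinitely
often or $\theta(\bz^m)\ne2$ infinitely often. So \eqref{eq:CC} fails at $\bfp$
or at $\bfp'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
By \eqref{eq:trunc}, each $\psi^{(n)}$ is a finite pointwise limit of convex
functions. It is therefore convex and continuous. Monotonicity gives
$\phi'(0)\le0$. If $\phi'(0)=0$, then $0$ minimizes $\phi$, and
Lemma~\ref{lem:obstruction} shows that $\calL$ is not calibrated.

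Now let $\phi'(0)<0$, and follow the proof of Theorem~\ref{thm:main}.
Equation~\eqref{eq:sandwich} and Step 1 are unchanged. By \eqref{eq:trunc}, we
have $\phi(t)=\inf_{\bfx}\psi^{(n)}(\bfx,t)$. Symmetry and convexity then give
\begin{equation}\label{eq:tangent}
  \psi^{(n)}(\bfz)\ge\phi(z_l)\ge\phi(0)+\phi'(0)z_l
  \qquad\text{for every }\bfz\text{ and }l.
\end{equation}
Thus $\psi^{(n)}$ is semi-coercive, and Step 2 applies.

In Step 3, the classes $i$ and $j$ each have a zero margin at $\bfu^*$, and
every other class has equal margins against $i$ and $j$. So each $g_y$ is
differentiable at $0$. It remains to check that $g_j'(0)<0$. Let $\bfz$ be the
vector of margins of $j$ at $\bfu^*$. The number $g_j'(0)$ is a combination,
with positive weights, of all the entries of
$\nabla\psi^{(n)}(\bfz)\preceq\mathbf 0$. If it were zero, this gradient would
vanish and $\bfz$ would minimize $\psi^{(n)}$. Since $\bfz$ has a zero entry,
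\eqref{eq:tangent} would give
\[
  \phi(t)=\inf_\bfx\psi^{(n)}(\bfx,t)\ge\psi^{(n)}(\bfz)\ge\phi(0)
  \qquad\text{for all }t,
\]
which contradicts $\phi'(0)<0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $h(s,t)=\sqrt{t^2+e^{-2s}}-t$. This function is smooth and positive, and
both of its partial derivatives are negative. It is convex, because the square
root is the Euclidean norm of $(|t|,e^{-s})$, whose entries are nonnegative and
convex. Therefore
\[
  \psi(z_1,z_2)=h(z_1,z_2)+h(z_2,z_1)+e^{-z_1}+e^{-z_2}
\]
defines a regular PERM loss through \eqref{eq:form}. The last two terms supply
strict convexity and semi-coercivity. The truncation is
$\phi(t)=|t|-t+e^{-t}$. Using $e^x\ge1+x$, we find
$2\phi(t)+\phi(-t)\ge3+3|t|-2t\ge3=3\phi(0)$, and
Lemma~\ref{lem:obstruction} applies.
\end{proof}

\section{Proof of Corollary~\ref{cor:FY}}\label{app:FY}

The inner product in the definition of $\calL_y^{\Omega,\mu}$ equals
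$\sum_{l\ne y}q_l(\mu-(v_y-v_l))$. As $\Omega$ is symmetric,
$\calL^{\Omega,\mu}$ is the PERM loss with template
\[
  \psi(\bfz)=\max_{\bfq\in\Delta^k}
  \Big\{-\Omega(\bfq)+\sum_{l<k}q_l(\mu-z_l)\Big\}.
\]
This function is convex and non-increasing. Taking $\bfq=\bfe_k$ shows that it
is nonnegative.

We first compute its truncations. Fix $\bfw\in\R^{n-1}$ and write
$\psi(\lambda\mathbf 1,\bfw)=\max_\bfq\{G(\bfq)-\lambda m(\bfq)\}$, where
$m(\bfq)=q_1+\dots+q_{k-n}$ and $G$ is continuous and independent of $\lambda$.
For $\lambda>0$, a maximizer $\bfq^\lambda$ satisfies
\[
  \max_{m(\bfq)=0}G(\bfq)\ \le\ G(\bfq^\lambda)-\lambda m(\bfq^\lambda)
  \ \le\ G(\bfq^\lambda).
\]
Since $G$ is bounded, $m(\bfq^\lambda)\to0$ as $\lambda\to\infty$. By
compactness, $\limsup_\lambda G(\bfq^\lambda)$ is then at most the left-hand
side. Hence
\[
  \psi^{(n)}(\bfw)=\max_{\bfq\in\Delta^n}
  \Big\{-\Omega(\mathbf 0,\bfq)+\sum_{l<n}q_l(\mu-w_l)\Big\}.
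\]

Next we prove differentiability, by the argument of \citet{D66}. The last
maximum has a unique maximizer by strict convexity, and by compactness this
maximizer is continuous in $\bfw$. Let $\tilde\bfq(\bfw)$ be its first $n-1$
entries. Evaluating the objectives at $\bfw$ and $\bfw+\bfh$ at each other's
maximizers gives
\[
  -\ip{\tilde\bfq(\bfw)}{\bfh}\ \le\ \psi^{(n)}(\bfw+\bfh)-\psi^{(n)}(\bfw)
  \ \le\ -\ip{\tilde\bfq(\bfw+\bfh)}{\bfh}.
\]
So $\psi^{(n)}$ is differentiable, with gradient $-\tilde\bfq$.

Finally, take $n=2$ and $w=0$. The objective is zero at $\bfq=(0,1)$, and by
strict convexity it is positive at $\bfq=(\frac12,\frac12)$. The maximizer
therefore has $q_1>0$, that is, $(\psi^{(2)})'(0)<0$. Theorem~\ref{thm:zero}
completes the proof. \qed

\end{document}
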